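\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tV}{\tilde{\mathcal{V}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\tot}{\operatorname{sum}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Short Proof of Private Summation\\ in the Multi-Message Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shuffle model of differential privacy, $n$ users can estimate the sum of their inputs with constant error while sending a constant number of messages each (Balle et al.\ CCS 2020; Ghazi et al.\ EUROCRYPT 2020). The hard part of this result is the security of the protocol of Ishai et al.\ (FOCS 2006), in which inputs are split into additive shares and the shares are shuffled. The existing proofs study the connected components of a random graph or the rank of a random matrix.

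This paper gives a proof that uses only Parseval's identity and an elementary inequality on factorials. It works over every finite abelian group and recovers the explicit bound of Balle et al.\ with better constants. We also give a complete derivation of the private summation theorem, using a decoder that needs no analysis of overflows.
\end{abstract}

\section{Introduction}

The shuffle model~\cite{Bittau,Cheu,Erlingsson} places an anonymizing channel between a set of users and an untrusted analyzer. One of its basic results is that this channel suffices to add $n$ numbers in $[0,1]$ as accurately as a trusted curator could. Balle, Bell, Gasc\'on and Nissim~\cite{BBGN} and, independently, Ghazi, Manurangsi, Pagh and Velingker~\cite{GMPV} obtained $(\epsilon,\delta)$-differential privacy and mean squared error (MSE) $O(1/\epsilon^2)$ with $O(1+\log_n(1/\delta))$ messages per user, for $\epsilon=O(1)$.

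Both works use the protocol of Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{IKOS}, known as the \emph{IKOS protocol}. Each user writes an element of a group of order $q$ as a sum of random shares and submits the shares anonymously. One has to show that the analyzer learns almost nothing except the total. The main technical theorem of~\cite{BBGN} says that with $m\ge 3$ shuffled shares and $n\ge 19$ users, the views on two random inputs with equal totals are at expected statistical distance at most
\begin{equation}\label{eq:old}
\sqrt{q\,(e/n)^{m-1}} \enspace.
\end{equation}
With one more share, which need not be shuffled, the same bound holds for worst-case inputs.

\subsection{Our Contributions}

Our main contribution is a short proof of~\eqref{eq:old}. We expand the density of the shares in characters. A shuffler replaces a character by the mean of its distinct rearrangements. These are orthonormal, so if there are $N$ of them the squared norm drops by a factor of exactly $N$. The characters with $N=1$ carry the total and nothing else. For all the others $N$ is a multinomial coefficient of size at least $n$, and it remains to add up inverse powers of multinomial coefficients.

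Whenever \eqref{eq:old} is at most $1$, this argument gives the smaller bound $2\sqrt{q/n^{m-1}}$, and it does not use the assumption $n\ge19$. For $q=2^{64}$ and worst-case distance $2^{-80}$, the number of messages per user falls from $29$ to $25$ when $n=10^3$, and from $15$ to $14$ when $n=10^6$.

We also shorten the step from secure summation to private summation. Our analyzer decodes the noisy sum with a periodic $1$-Lipschitz map, so reduction modulo $q$ can never increase the error.

Together these arguments prove Theorem~6.1, Corollary~6.1 and Theorem~6.2 of~\cite{BBGN}, the last being the main result of that paper. No lemma from earlier work is assumed.

\subsection{Comparison with Earlier Proofs}

Like both~\cite{BBGN} and~\cite{GMPV}, we compare the view with a uniformly random array having the right total, and bound the distance by a second moment. The difference lies in how that moment is evaluated.

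Ghazi et al.~\cite{GMPV} express it through the rank deficit of a random matrix, which they characterize combinatorially and then bound. Their proof is written for finite fields and gives much larger constants.

Balle et al.~\cite[Appendix~C]{BBGN} take three steps. They first rewrite the moment as the probability that two executions collide. They then expose the shares one at a time, and use group actions along paths in a random multigraph to relate this probability to $\Ex[q^{C}]$, where $C$ is the number of connected components. Finally they bound each probability $\Pr[C=c]$ by an induction whose step splits a sum into three ranges and treats them with geometric series and Stirling estimates.

Here Lemma~\ref{lem:fourier} takes the place of the first two steps. The third is replaced by Lemma~\ref{lem:factorial} and the sum of an exponential series. Section~\ref{sec:discussion} explains why the graph can be avoided.

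\subsection{Other Related Work}

The analysis in~\cite{IKOS} uses the leftover hash lemma and needs a number of messages that grows with $\log n$. The IKOS protocol was later analyzed for non-uniform shufflers by Balle, Bell and Gasc\'on~\cite{BBG} and by Ghazi et al.~\cite{GKMNZ}; the latter work again counts connected components.

The tools we use are standard. Bounding total variation by Cauchy--Schwarz and Parseval is the method of Diaconis and Shahshahani~\cite{DS}. Characters of $\G^n$ and their rearrangements appear in work on sums of random bijections, for instance by Eberhard, Manners and Mrazovi\'c~\cite{EMM} and by Dinur~\cite{Dinur}. Lemma~\ref{lem:factorial} and its proof are an explicit version of a classical estimate for power series with factorially growing coefficients; see Bender~\cite{Bender} and Borinsky~\cite[Lemmas~19 and~34]{Borinsky}. The reduction from worst-case to random inputs is from~\cite{BBGN}. So is the reduction from private to secure summation, apart from our decoder and choice of precision. It splits the noise among the users as proposed by Goryczka and Xiong~\cite{GX}.

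\section{Summation in the Shuffle Model}

This section fixes the model and the two notions of security, all as in~\cite{BBGN}.

\subsection{The Shuffle Model}

In an $m$-message protocol, each of $n$ users applies the same randomizer to their input and obtains $m$ messages. For each $j\in[m]$, the $j$th messages of all the users are put in uniformly random order, independently for different $j$. The resulting array is the \emph{view} $\V(x)$, from which the analyzer computes its output. The protocol is \emph{$(\epsilon,\delta)$-DP} if
\[
\Pr[\V(x)\in E]\le e^{\epsilon}\,\Pr[\V(x')\in E]+\delta
\]
for all events $E$ and all inputs $x,x'$ that differ in one coordinate. For real summation, the \emph{MSE} is the expected squared difference between the output and $\sum_i x_i$, maximized over $x\in[0,1]^n$.

\subsection{The IKOS Protocol}

Let $\G$ be an abelian group of order $q$. We write $\tot(y)\in\G$ for the sum of all entries of a vector or array $y$. On input $x\in\G^n$, every user splits their input into $m$ uniformly random additive shares. Thus the vectors $\rv{Y}^{(1)},\dots,\rv{Y}^{(m)}\in\G^n$ of first, \dots, $m$th shares are uniform subject to
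\[
\rv{Y}^{(1)}+\dots+\rv{Y}^{(m)}=x \enspace.
\]
The view $\V_m(x)$ is obtained by shuffling each of these vectors. The view $\tV_m(x)$ is obtained by making $m+1$ shares and shuffling only the first $m$ vectors. In both cases the entries of the view add up to $\tot(x)$.

A view $\V$ has \emph{worst-case security} $\sigma$ if $\TV(\V(x),\V(x'))\le2^{-\sigma}$ whenever $\tot(x)=\tot(x')$, where $\TV$ is total variation distance. It has \emph{average-case security} $\sigma$ if
\[
\Ex_{\rv{X},\rv{X}'}\big[\TV(\V(\rv{X}),\V(\rv{X}'))\big]\le2^{-\sigma}
\]
for every joint distribution in which $\rv{X}$ and $\rv{X}'$ are each uniform on $\G^n$ and $\tot(\rv{X})=\tot(\rv{X}')$. Inside such an expectation, the distance is always computed with the inputs held fixed.

\section{Private Summation from Secure Summation}\label{sec:private}

We now describe the protocol for real summation. Given $\epsilon>0$, set
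\[
p=\lceil\epsilon\sqrt n\,\rceil\enspace,\qquad q=2np\enspace,\qquad \alpha=e^{-\epsilon/p}\enspace.
\]
The power series $\big(\frac{1-\alpha}{1-\alpha z}\big)^{1/n}$ has nonnegative coefficients that add up to $1$. It is therefore the generating function of a distribution on $\{0,1,2,\dots\}$, called the P\'olya distribution.

\paragraph{Randomizer.} User $i$ rounds $px_i$ up or down at random to an integer $\rv{R}_i\in\{0,\dots,p\}$ with mean $px_i$, and draws independent P\'olya variables $\rv{A}_i$ and $\rv{B}_i$. The user then takes part in $\tV_m$ over $\Z_q$ with input $\rv{R}_i+\rv{A}_i-\rv{B}_i \bmod q$.

\paragraph{Analyzer.} For real $z$, let $d(z)$ be the distance from $z$ to the nearest multiple of $q$. The analyzer computes the sum $z$ of all messages modulo $q$ and outputs $d(z)/p$.

\medskip
The following lemma is proved in Appendix~\ref{app:private}.

\begin{lemma}\label{lem:private}
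This protocol has MSE at most $9/(4\epsilon^2)$. If $\tV_m$ over $\Z_q$ has worst-case security $\sigma$, then the protocol is $(\epsilon,(1+e^\epsilon)2^{-\sigma})$-DP.
\end{lemma}

\section{Secure Summation with Few Messages}\label{sec:secure}

For $s\in\G$, let the \emph{ideal view} $\I_m(s)$ be uniform on the arrays $y\in(\G^n)^m$ with $\tot(y)=s$. We measure security by
\[
\Delta=\Ex_{\rv{X}}\big[\TV\big(\V_m(\rv{X}),\I_m(\tot(\rv{X}))\big)\big]\enspace,
\]
where $\rv{X}$ is uniform on $\G^n$.

\begin{theorem}[Distance to the ideal view]\label{thm:ideal}
If $m\ge3$ and $q\le(n/e)^{m-1}$, then
\[
\Delta\le\sqrt{q/n^{m-1}}\enspace.
\]
\end{theorem}

Both notions of security follow, as we check in Section~\ref{sec:worst}. The parameter $\sigma_0$ below is the one obtained in~\cite{BBGN}.

\begin{corollary}\label{cor:security}
Let $m\ge3$. Then $\V_m$ has average-case security $\sigma_0$, and $\tV_m$ and $\V_{m+1}$ have worst-case security $\sigma_0$, where
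\[
\sigma_0=\frac{(m-1)(\log_2n-\log_2e)-\log_2q}{2}\enspace.
\]
If $\sigma_0\ge0$, the same holds with the larger parameter $\sigma_1=\frac12\big((m-1)\log_2n-\log_2q\big)-1$. In particular, for $n\ge3$ a target $\sigma$ is met by
\begin{equation}\label{eq:m}
m=\max\left\{3,\left\lceil\frac{2\sigma+\log_2q}{\log_2n-\log_2e}+1\right\rceil\right\}\enspace.
\end{equation}
\end{corollary}

Combining this with Lemma~\ref{lem:private} gives the private summation theorem.

\begin{theorem}[Private summation]\label{thm:main}
For all $n\ge3$, $\epsilon>0$ and $\delta\in(0,1)$, real summation has an $(\epsilon,\delta)$-DP protocol in the shuffle model with MSE at most $9/(4\epsilon^2)$, in which each user sends
\[
O\left(1+\frac{\epsilon+\log(1/\delta)}{\log n}\right)
\]
messages of $O(\log n+\log(1+\epsilon))$ bits.
\end{theorem}

\begin{proof}
Use the protocol of Section~\ref{sec:private}, with $m$ given by~\eqref{eq:m} for $\sigma=\log_2((1+e^\epsilon)/\delta)$. Each user sends $m+1$ elements of $\Z_q$, and $q\le2n(1+\epsilon\sqrt n)$.
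\end{proof}

In the regime $\epsilon=O(1)$ treated in~\cite{BBGN}, this is $O(1+\log_n(1/\delta))$ messages of $O(\log n)$ bits. (When $n\le 2$ no shuffling is needed, since each user can add the full noise alone at the cost of a constant factor in the MSE.)

\subsection{Proof of the Security Bound}\label{sec:proof}

The proof refers forward to two lemmas, both proved in Appendix~\ref{app:secure}.

A character of $\G$ is a homomorphism to the complex unit circle. There are $q$ of them; for $\Z_q$ they are the maps $z\mapsto e^{2\pi \mathrm{i}az/q}$. The characters of $\G^n$ are the tuples $\chi=(\chi_1,\dots,\chi_n)$ of characters of $\G$, acting by $\chi(x)=\prod_i\chi_i(x_i)$. Let $N_\chi$ be the number of distinct rearrangements of the tuple $\chi$. Thus $N_\chi=1$ exactly when $\chi_1=\dots=\chi_n$.

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
Lemma~\ref{lem:fourier} states that
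\[
4\Delta^2\le\frac1q\sum_{\chi:\,N_\chi>1}N_\chi^{-m}\enspace.
\]
Put $r=m-1$. Up to rearrangement, a tuple with $N_\chi>1$ is specified by a set of $t+1\ge2$ characters of $\G$ and their multiplicities $k_0,\dots,k_t\ge1$. It has $N_\chi=n!/(k_0!\cdots k_t!)$ rearrangements, which together contribute $N_\chi^{-r}$ to the sum. Hence
\begin{equation}\label{eq:sum}
4\Delta^2\le\frac1q\sum_{t=1}^{n-1}\binom q{t+1}\sum_{\substack{k_0+\dots+k_t=n\\k_0,\dots,k_t\ge1}}\left(\frac{k_0!\cdots k_t!}{n!}\right)^{r}
\le\sum_{t=1}^{n-1}\frac{(5/2)^t}{(t+1)!}\;q^t\left(\frac{(n-t)!}{n!}\right)^{r},
\end{equation}
where the second inequality uses $\binom q{t+1}\le q^{t+1}/(t+1)!$ and Lemma~\ref{lem:factorial}.

The standard bounds $\binom nt\ge(n/t)^t$ and $\ln t!\ge\int_1^t\ln u\,du=t\ln t-t+1$ give $n!/(n-t)!\ge n^te^{1-t}$. By the hypothesis on $q$,
\[
q^t\left(\frac{(n-t)!}{n!}\right)^{r}\le\frac q{n^r}\left(\frac{qe^r}{n^r}\right)^{t-1}\le\frac q{n^r}\enspace.
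\]
Since $\sum_{t\ge1}(5/2)^t/(t+1)!=\frac25\big(e^{5/2}-\frac72\big)<4$, inequality~\eqref{eq:sum} yields $\Delta^2\le q/n^r$.
\end{proof}

\subsection{From Random to Arbitrary Inputs}\label{sec:worst}

As observed in~\cite{BBGN}, subtracting the unshuffled share makes any input uniformly random.

\begin{proof}[Proof of Corollary~\ref{cor:security}]
If $\sigma_0<0$ there is nothing to prove. Otherwise $q\le(n/e)^{m-1}$, and Theorem~\ref{thm:ideal} gives $2\Delta\le2^{-\sigma_1}$. Also $\sigma_1-\sigma_0=\frac{m-1}2\log_2e-1>0$. So it is enough to bound the distances in question by $2\Delta$.

Inputs with equal totals have the same ideal view, so the average-case claim is the triangle inequality. For the worst case, fix $x$, put $s=\tot(x)$, and let $\rv{U}$ be uniform on $\G^n$. Drawing the last vector first shows that, in distribution,
\[
\tV_m(x)=\big(\V_m(x-\rv{U}),\rv{U}\big)\qquad\text{and}\qquad\I_{m+1}(s)=\big(\I_m(\tot(x-\rv{U})),\rv{U}\big)\enspace.
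\]
The vector $x-\rv{U}$ is uniform, so conditioning on $\rv{U}$ gives $\TV(\tV_m(x),\I_{m+1}(s))=\Delta$. The triangle inequality again gives the bound $2\Delta$. Shuffling the last vector turns $\tV_m$ into $\V_{m+1}$ and cannot increase distances. Finally, \eqref{eq:m} ensures that $\sigma_0\ge\sigma$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have derived the security of the IKOS protocol from an exact formula for a second moment. We close with two comments on that formula.

\emph{Why the graph is not needed.} The number $N_\chi^{-m}$ is the probability that $m$ independent uniform permutations of $[n]$ all fix the tuple $\chi$. This happens exactly when $\chi$ is constant on each connected component of the multigraph that they generate. Hence $\sum_\chi N_\chi^{-m}=\Ex[q^C]$, which is the quantity estimated in~\cite{BBGN}. Fixing the permutations first leads to the distribution of $C$, which has to be estimated recursively. Fixing the character first leaves a multinomial coefficient.

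\emph{Room for improvement.} For $n\ge3$, the tuples with multiplicities $n-1$ and $1$ already contribute $(q-1)/n^{m-1}$ to the right-hand side of Lemma~\ref{lem:fourier}. Our upper bound for the whole of it is $4q/n^{m-1}$. In the range of Theorem~\ref{thm:ideal}, a finer estimate of this second moment can therefore improve the security parameter by at most an additive constant.

\appendix

\section{Analysis of the Private Protocol}\label{app:private}

\begin{proof}[Proof of Lemma~\ref{lem:private}]
Multiplying generating functions shows that $\sum_i\rv{A}_i$ and $\sum_i\rv{B}_i$ are geometric: each takes the value $k\ge0$ with probability $(1-\alpha)\alpha^k$. Their difference $\rv{Z}$ therefore satisfies $\Pr[\rv{Z}=k]\propto\alpha^{|k|}$ on $\Z$. It has mean zero and variance
\[
\frac{2\alpha}{(1-\alpha)^2}=\frac1{2\sinh^2(\epsilon/(2p))}\le\frac{2p^2}{\epsilon^2}\enspace.
\]
The messages add up, modulo $q$, to the integer $\rv{T}=\sum_i\rv{R}_i+\rv{Z}$.

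\emph{Accuracy.} The mean $\mu=p\sum_ix_i$ of $\rv{T}$ lies in $[0,q/2]$, so $d(\mu)=\mu$. As $d$ is $q$-periodic and $1$-Lipschitz, the output is $d(\rv{T})/p$ and $|d(\rv{T})-\mu|\le|\rv{T}-\mu|$. Each $\rv{R}_i$ has variance at most $1/4$, so the MSE is at most
\[
\frac{\operatorname{Var}(\rv{T})}{p^2}\le\frac n{4p^2}+\frac2{\epsilon^2}\le\frac9{4\epsilon^2}\enspace.
\]

\emph{Privacy.} Let $x,x'$ differ in one coordinate, and give all other users the same roundings on both inputs. The two values of $\sum_i\rv{R}_i$ then differ by at most $p$. Shifting $\rv{Z}$ by at most $p$ changes each of its probabilities by a factor of at most $\alpha^{-p}=e^\epsilon$. Hence $\rv{T}$ is $(\epsilon,0)$-DP, and so is its post-processing $\mathcal M(x)=\tV_m(\rv{T}\bmod q,0,\dots,0)$.

Given all the roundings and noise, the real view $\V(x)$ and $\mathcal M(x)$ are executions of $\tV_m$ on inputs with the same total. Averaging gives $\TV(\V(x),\mathcal M(x))\le2^{-\sigma}$, and likewise for $x'$. Thus for every event $E$,
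\[
\Pr[\V(x)\in E]\le e^\epsilon\,\Pr[\mathcal M(x')\in E]+2^{-\sigma}\le e^\epsilon\,\Pr[\V(x')\in E]+(1+e^\epsilon)2^{-\sigma}\enspace.\qedhere
\]
\end{proof}

\section{Lemmas for Secure Summation}\label{app:secure}

This appendix proves the two lemmas used in Section~\ref{sec:proof}.

\subsection{Reduction to a sum over characters}

We need only the orthogonality relations. The characters of a finite abelian group $H$ are orthonormal under the uniform distribution, and $\sum_\chi\chi(z)=|H|\,\one[z=0]$ for $z\in H$.

\begin{lemma}\label{lem:fourier}
For all $m,n\ge1$ we have $\displaystyle 4\Delta^2\le\frac1q\sum_{\chi:\,N_\chi>1}N_\chi^{-m}$.
\end{lemma}

\begin{proof}
All densities are taken with respect to the uniform distribution on arrays $y=(y^{(1)},\dots,y^{(m)})\in(\G^n)^m$. Before shuffling, the shares of $x$ have density
\[
q^n\,\one\big[y^{(1)}+\dots+y^{(m)}=x\big]=\sum_\chi\overline{\chi(x)}\prod_{j=1}^m\chi(y^{(j)})\enspace.
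\]
Shuffling averages this function over the permutations of each $y^{(j)}$ separately. So the density of $\V_m(x)$ is
\[
\sum_\chi\overline{\chi(x)}\prod_{j=1}^m\phi_\chi(y^{(j)})\enspace,
\]
where $\phi_\chi$ is the mean of the $N_\chi$ distinct rearrangements of $\chi$. These are distinct characters of $\G^n$, so the mean of $|\phi_\chi|^2$ over $\G^n$ is $1/N_\chi$.

The terms with $N_\chi=1$ have $\phi_\chi=\chi=(\psi,\dots,\psi)$ for a character $\psi$ of $\G$. They add up to
\[
\sum_\psi\psi\big(\tot(y)-\tot(x)\big)=q\,\one[\tot(y)=\tot(x)]\enspace,
\]
which is the density of $\I_m(\tot(x))$. The difference between the real and ideal densities is therefore
\[
h(x,y)=\sum_{\chi:\,N_\chi>1}\overline{\chi(x)}\prod_{j=1}^m\phi_\chi(y^{(j)})\enspace,
\]
and $2\Delta=\Ex|h(x,y)|$ for independent uniform $x$ and $y$. Both densities vanish outside the event $\tot(y)=\tot(x)$, which has probability $1/q$. Applying Cauchy--Schwarz, then Parseval's identity in $x$, and then the independence of the $y^{(j)}$, we get
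\[
4\Delta^2\le\frac1q\,\Ex|h(x,y)|^2=\frac1q\sum_{\chi:\,N_\chi>1}\Ex\prod_{j=1}^m|\phi_\chi(y^{(j)})|^2=\frac1q\sum_{\chi:\,N_\chi>1}N_\chi^{-m}\enspace.\qedhere
\]
\end{proof}

\subsection{Bounding a sum of factorials}

\begin{lemma}\label{lem:factorial}
For $r\ge2$ and $1\le t<n$,
\[
S_t(n):=\sum_{\substack{k_0+\dots+k_t=n\\k_0,\dots,k_t\ge1}}(k_0!\cdots k_t!)^r\le(5/2)^t\,\big((n-t)!\big)^r\enspace.
\]
\end{lemma}

\begin{proof}
First let $t=1$. The product $k!\,(n-k)!$ equals $(n-1)!$ for $k\in\{1,n-1\}$, which settles $n\le3$. For $n\ge4$ each of the other $n-3$ products is at most $2(n-2)!$, because $\binom nk\ge\binom n2$ for $2\le k\le n-2$. Hence
\[
\frac{S_1(n)}{((n-1)!)^r}\le2+\frac{4(n-3)}{(n-1)^2}=\frac52-\frac{(n-5)^2}{2(n-1)^2}\le\frac52\enspace.
\]
For $t\ge2$, sum over $k=k_0$ and use induction on $t$:
\[
S_t(n)=\sum_{k=1}^{n-t}(k!)^r\,S_{t-1}(n-k)\le(5/2)^{t-1}\sum_{k=1}^{n-t}\big(k!\,(n-t+1-k)!\big)^r\enspace.
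\]
The last sum is $S_1(n-t+1)$, which is at most $\frac52((n-t)!)^r$ by the case $t=1$.
\end{proof}

\end{document}
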